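# Risk-Adjusted Regret with Cash in Hand

Claude

*Autonomous unpublished manuscript*

**Abstract.** In online learning with expert advice, a learner can match the average return of the best expert on every sequence. Matching its return per unit of risk has been regarded as impossible since Even-Dar, Kearns and Wortman (2006) ruled out vanishing regret for the Sharpe ratio. Their learner must be fully invested in every round. We determine what is possible when the learner may also hold cash, for every ratio of the mean to a continuous, law-invariant deviation measure. For the Sharpe ratio, the obstruction disappears. Against experts whose mean and volatility are bounded away from zero, the minimax regret with $K$ experts and $T\ge\log K$ rounds is $\Theta(\log K/T)$, and a deterministic algorithm attains it. For every other deviation measure, including mean absolute deviation, semideviation, Gini's mean difference and CVaR deviation, the regret stays bounded away from zero with only two experts. Up to a constant factor, the standard deviation is therefore the only such measure of risk that permits no-regret learning.

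## 1 Introduction

Sequential decisions are often judged by their return relative to their risk. Fund managers are ranked by the Sharpe ratio, the mean of their excess returns divided by the standard deviation (Sharpe, 1966). Sequential tests gain power from the same quantity, under the name of signal-to-noise ratio. This raises two questions for online learning. Can a learner match the risk-adjusted performance of the best of $K$ experts without assumptions on the data? Does the answer depend on how risk is measured?

Even-Dar et al. (2006) answered the first question negatively for the Sharpe ratio. The difficulty is that the value of past returns depends on the future. Suppose that one expert has earned $1$ in every round so far and another has earned $1/2$. If both earn $1$ from now on, the first ends with no variance. If both earn $1/2$, the second does. A fully invested learner cannot prepare for both futures.

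In this example the experts differ only in scale, which the Sharpe ratio ignores. A learner who can keep part of its capital in cash can rescale its future returns to fit its past. Cash is already implicit in the criterion, since excess returns are measured against it. It is not evident, however, that one extra degree of freedom suffices against arbitrary sequences.

We show that it suffices for the Sharpe ratio and for no other mean-to-deviation ratio.

**Contributions.** We give (i) a no-regret guarantee for the Sharpe ratio, (ii) its optimal rate, and (iii) a characterization of the ratios for which such a guarantee exists.

- *No Regret for the Sharpe Ratio:* A short reduction to online least squares gives regret $O(K\log T/T)$ against every fixed portfolio of experts. The learner does not borrow, sell short, or know the horizon.
- *The Minimax Rate:* Against the best expert, we remove the factor $\log T$ and obtain regret $O(\log K/T)$, with a matching lower bound. The algorithm lets the scale of its positions depend on its own past returns. This produces a gain that cancels the usual cost of learning a regression coefficient.
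- *Uniqueness of the Standard Deviation:* If the ratio of the mean to a deviation measure $D$ admits vanishing regret with two experts, then $D$ is a multiple of the standard deviation. We assume neither smoothness nor symmetry of $D$. The learner may randomize, know the horizon, and borrow without limit.

**Outline.** Section 2 defines the game and the class of risk measures. Section 3 treats the Sharpe ratio, and Section 4 treats all other ratios. Section 5 discusses limitations and open questions. Complete proofs are in the appendix.

### 1.1 Related Works

**Risk-Sensitive Online Learning.** Even-Dar et al. (2006) is the closest work to ours. After proving their lower bounds for fully invested learners, they turn to a bicriteria guarantee and a localized variance penalty. Their result is commonly cited as excluding adversarial guarantees for the Sharpe ratio (e.g., Uziel and El-Yaniv, 2016). Positive results have used additive objectives, such as a sum of per-round variances (Warmuth and Kuzmin, 2006), or stochastic models (Sani et al., 2012; Cassel et al., 2018; Huang et al., 2024; Shah et al., 2025). We keep the realized ratio and arbitrary sequences, and we add cash to the learner's actions. Our upper bounds are thus consistent with the earlier lower bound. We know of no previous characterization of the ratios that admit vanishing regret.

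**Ratios as Concave Programs.** Freeing the scale of a decision variable turns many ratio objectives into concave ones (Charnes and Cooper, 1962). For the Sharpe ratio, this gives the quadratic-utility representation (see Černý, 2003) and the regression of a constant on returns (Britten-Jones, 1999). Our Lemma 1 is this known identity. Cho and Kallus (2026) use such a change of variables to compute predictable weights that maximize the signal-to-noise ratio of a test process. Their analysis is asymptotic and stochastic, while ours holds for each sequence. We aggregate experts by exponential weights for curved losses (Kivinen and Warmuth, 1999; Hazan et al., 2007). Goetzmann et al. (2007) observe that a manager can raise a measured Sharpe ratio by adjusting leverage to past performance. We use this effect to offset the $\log T$ regret of online least squares (Vovk, 2001; Azoury and Warmuth, 2001).

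**Axioms for Risk.** Deviation measures were introduced by Rockafellar et al. (2006). Consistency under mixing is known to force special functional forms, as for $L_p$ norms (Bohnenblust, 1940) and shortfall risk (Weber, 2006). One step of our proof follows the pattern of Bohnenblust's argument. In our setting consistency is not an axiom, and we must derive it from the existence of a learning algorithm.

## 2 Problem Formulation

We first describe the game and the admissible measures of risk, and then define regret.

### 2.1 Modeling Assumptions

An adversary fixes return vectors $x_1,\dots,x_T\in[-1,1]^K$. In round $t$, the learner chooses weights $w_t\in\mathbb R_+^K$ with $\sum_k w_t(k)\le1$, possibly at random. The remaining weight is held in cash and earns zero. The learner then observes $x_t$ and receives $r_t=\langle w_t,x_t\rangle$. We write $r=(r_t)_{t\le T}$ for its returns and $x^k=(x_t(k))_{t\le T}$ for those of expert $k$.

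Risk is measured by a real-valued function $D$ of simple (finitely valued) random variables on an atomless probability space.

**Assumption 1 (Deviation Measure).** *For all $Z,Z'$, $c\in\mathbb R$ and $\lambda\ge0$,*
$$D(Z+c)=D(Z),\qquad D(\lambda Z)=\lambda D(Z),\qquad D(Z+Z')\le D(Z)+D(Z').$$
*Moreover, $D(Z)>0$ unless $Z$ is constant.*

These are the axioms of Rockafellar et al. (2006). They do not require $D(-Z)=D(Z)$, so they allow measures of downside risk.

**Assumption 2 (Law Invariance).** *$D(Z)$ depends only on the law of $Z$.*

This lets us apply $D$ to a sequence $z\in\mathbb R^T$ through its empirical law.

**Assumption 3 (Continuity).** *$D(\mathbf 1_A)\to0$ and $D(-\mathbf 1_A)\to0$ as $P(A)\to0$.*

Assumption 3 excludes measures such as the range, which a single round can change by a constant. The three assumptions hold throughout the paper. They are satisfied by the standard deviation $\mathrm{sd}$, by $\|Z-\mathbb EZ\|_q$ and $\|(\mathbb EZ-Z)^+\|_q$ for $1\le q<\infty$, and by Gini's mean difference. They are also satisfied by CVaR deviation, the gap between the mean and the average of a fixed lower tail.

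### 2.2 Risk-Adjusted Regret

For a sequence $z$ with mean $\bar z$, let
$$\rho_D(z)=\frac{\max(\bar z,0)}{D(z)},$$
where $0/0=0$ and $c/0=\infty$ for $c>0$. The Sharpe ratio is $\mathrm{SR}=\rho_{\mathrm{sd}}$. For $\gamma\in(0,1]$, we call $z\in[-1,1]^T$ *$\gamma$-regular* if $\bar z\ge\gamma$ and $D(z)\ge\gamma$. Regularity keeps the benchmark ratio away from zero and infinity.

**Definition 1 (Minimax Regret).** *With the maximum of an empty set equal to zero,*
$$\mathrm{Reg}_T(D,K,\gamma)=\inf_{\text{learners}}\ \sup_{x_1,\dots,x_T}\ \mathbb E\Big[\Big(\max_{k:\ x^k\text{ is }\gamma\text{-regular}}\rho_D(x^k)-\rho_D(r)\Big)^+\Big].$$
*The learner may depend on $D$, $K$, $\gamma$ and $T$.*

Only the benchmark must be regular, and only at the final time. Its earlier behavior and the other experts are unrestricted.

**Definition 2 (Learnability).** *The ratio $\rho_D$ is learnable if $\liminf_{T\to\infty}\mathrm{Reg}_T(D,2,\gamma)=0$ for every $\gamma\in(0,1]$.*

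We use this weak requirement because it strengthens the impossibility result of Section 4.

## 3 Learning the Sharpe Ratio

In this section $D=\mathrm{sd}$ and $G=1/\gamma$. We first write the ratio as a sum over rounds with one free scale parameter. We then show how to avoid paying to learn that parameter.

### 3.1 From a Ratio to a Sum

Let $u(y)=2y-y^2$, and define the *score* of a sequence as
$$\Psi(z)=\sup_{c\ge0}\sum_{t=1}^Tu(cz_t).$$

**Lemma 1 (Scores and Sharpe Ratios).** *Let $f(s)=s^2/(1+s^2)$, with $f(\infty)=1$. Then $\Psi(z)=Tf(\mathrm{SR}(z))$. If $z$ is $\gamma$-regular, the supremum is attained in $[\gamma,G]$, and for every sequence $r$ and $B\ge0$,*
$$\Psi(r)\ge\Psi(z)-B\quad\Longrightarrow\quad \mathrm{SR}(r)\ge\mathrm{SR}(z)-4G^3B/T.$$

The best scale $c$ is known only in hindsight. With cash available, the learner can make $c$ part of its action and compete with all scales at once.

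**Lemma 2 (No Regret against Portfolios).** *There is a deterministic learner, which does not know $T$, such that for every probability vector $w$ whose returns $z_t=\langle w,x_t\rangle$ are $\gamma$-regular,*
$$\mathrm{SR}(r)\ge\mathrm{SR}(z)-\frac{32G^5K\,(1+\ln(T+1))}{T}.$$

Lemma 2 shows that the Sharpe ratio is learnable. Its bound contains $\log T$ even when $K=1$, although simply holding the one expert has no regret. The reduction wastes the fact that the learner's own score is also optimized over the scale in hindsight.

### 3.2 Letting the Scale Float

Let $S>0$ and $V$ be the sum and the sum of squares of the learner's past returns. Its current score is $\psi=S^2/V$. We measure its next return in units of $V/S$.

**Lemma 3 (Gain from a Floating Scale).** *Let $\beta(y)=y(1-y)$. After a return of $yV/S$, the updated quantities satisfy $S'=S(1+y/\psi)$, $V'=V(1+y^2/\psi)$, and*
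$$\frac{S'^2}{V'}=\psi+u(y)+\frac{\beta(y)^2}{\psi+y^2}.$$

The last term is a gain beyond the utility $u(y)$. An expert's score has a similar gain, which is the source of the $\log T$ in online least squares. When the learner tracks a leading expert, the two gains nearly cancel. Algorithm 1 is designed so that their difference is summable.

---

**Algorithm 1: Floating-Scale Aggregation**

1. Set $\eta=1/(32G^2)$, $n_0=4G^4$ and $n_1=n_0+\eta^{-1}\ln(8K)$.
2. Initialize $S=V=n_1$, and $S_k=V_k=n_0$ for $k=1,\dots,K$.
3. In each round $t$:
   - Let $c_k$ be the point of $[\gamma,G]$ nearest to $S_k/V_k$, and let $\psi_k=2c_kS_k-c_k^2V_k$.
   - Form probabilities on $\{0,\dots,K\}$ with $\pi_0\propto\exp(\eta n_1)$ and $\pi_k\propto\exp(\eta\psi_k+n_0/V_k)$ for $k\ge1$.
   - Set $v_t(k)=\pi_kc_kV/S$ for $k\ge 1$, and play $w_t=v_t/(2^TG)$.
   - Add $\langle v_t,x_t\rangle$ to $S$ and its square to $V$. Add $x_t(k)$ to $S_k$ and its square to $V_k$.

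---

Index $0$ represents cash. It keeps the learner's score positive when all experts perform badly. Each round takes $O(K)$ arithmetic operations.

**Remark 1 (Role of the Horizon).** The factor $2^TG$ only enforces $\sum_kw_t(k)\le1$, and it has no effect on any ratio. A learner who may borrow can play $v_t$ itself and need not know $T$.

### 3.3 Theoretical Guarantees

**Theorem 1 (Upper Bound).** *Algorithm 1 plays feasible weights. For every sequence of returns and every $\gamma$-regular expert $k$,*
$$\mathrm{SR}(r)\ge\mathrm{SR}(x^k)-\frac{4G^3\,\big(64G^2\ln(8K)+8G^6\big)}{T}.$$

The dependence on $K$ and $T$ cannot be improved, even by a randomized learner.

**Theorem 2 (Lower Bound).** *For $\gamma\le1/3$ and $K,T\ge2$,*
$$\mathrm{Reg}_T(\mathrm{sd},K,\gamma)\ge\frac{\min\{\lfloor\log_2K\rfloor,\lfloor T/2\rfloor\}}{2T}.$$

For fixed $\gamma\le1/3$, the minimax regret is therefore $\Theta(\min\{1,\log K/T\})$. By comparison, the minimax regret for the average return has order $\sqrt{\log K/T}$ (Cesa-Bianchi and Lugosi, 2006). Once cash is allowed, the curvature introduced by the risk adjustment makes learning faster.

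## 4 Other Measures of Risk

Every ratio $\rho_D$ is scale invariant, so one might expect cash to help with all of them. Our main result shows otherwise.

**Theorem 3 (Uniqueness of the Standard Deviation).** *Under Assumptions 1–3, $\rho_D$ is learnable if and only if $D$ is a positive multiple of the standard deviation. The same holds if the learner may choose any weights in $\mathbb R_+^K$.*

To explain the result, write $Z\oplus_pZ'$ for a variable whose law mixes those of $Z$ and $Z'$ with weights $p$ and $1-p$. It describes a sequence that behaves like $Z$ for a fraction $p$ of the rounds and like $Z'$ afterwards. For centered simple variables $U,Y$, a fixed $p\in(0,1)$ and $m>0$, define
$$g_m(U,Y)=\min_{\theta\in[0,1]}D\Big(\frac{\theta}{p}(m+U)\ \oplus_p\ \frac{1-\theta}{1-p}(m+Y)\Big).\tag{1}$$
Each mixture in (1) has mean $m$. Thus $m/g_m(U,Y)$ is the best ratio obtainable by joining a past $m+U$ to a rescaled future $m+Y$.

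**Lemma 4 (The Future Cannot Reorder the Past).** *Suppose that $\rho_D$ is learnable. Let $U,U',Y$ be centered simple variables with $D(U)\le D(U')$, and let $p\in(0,1)$. Then $g_m(U,Y)\le g_m(U',Y)$ for all sufficiently large $m$.*

*Proof Sketch of Lemma 4.* If the two orderings disagree, they disagree to first order along a short segment. We take its endpoints as the two experts. One continuation forces the learner to have favored the first expert, and another forces it to have favored the second. Diversification has only a lower-order effect on a short segment. The full proof also handles learners whose stakes range over arbitrarily many scales.

Letting $m\to\infty$ in Lemma 4 already restricts $D$ to a small family.

**Lemma 5 (Power Form).** *If $\rho_D$ is learnable, there are $q,\kappa_+,\kappa_-\in(0,\infty)$ such that*
$$D(Z)^q=\min_{e\in\mathbb R}\mathbb E\,F(Z-e),\qquad F(x)=\kappa_+(x^+)^q+\kappa_-(x^-)^q.$$

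The term of order $1/m$ in Lemma 4 then forces $e=\mathbb EZ$ to be a minimizer. This happens only when $F$ is a multiple of $x^2$, which gives Theorem 3.

## 5 Conclusion and Future Directions

With access to cash, an online learner can match the Sharpe ratio of the best regular expert at the optimal rate $\log K/T$. Among continuous, law-invariant deviation measures, no other choice of risk permits vanishing regret. Several questions remain.

- **Dependence on the Floor:** Our bounds match in $K$ and $T$. We have not optimized their dependence on $\gamma$.
- **Bounded Changes of Scale:** Algorithm 1 can hold very small positions, whereas the learner of Lemma 2 rescales only by $\gamma$. We do not know whether the optimal rate is possible with a rescaling that is independent of $T$.
- **Other Criteria:** The Sortino and Omega ratios measure shortfall from a fixed target. Their denominators are not translation invariant, so Theorem 3 does not cover them.

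Theorem 3 is a worst-case statement, and its hard instances have positive returns and large ratios. It leaves open whether other deviation measures admit guarantees when the benchmark ratio is known to be small.

# Appendix

## A.1 Notation

| Symbol | Meaning |
|---|---|
| $x^+,\ x^-$ | $\max(x,0)$ and $\max(-x,0)$ |
| $z\wedge M$ | the sequence with entries $\min(z_t,M)$ |
| $G$ | $1/\gamma$, which is at least $1$ |
| $u(y),\ \beta(y)$ | $2y-y^2$ and $y(1-y)$ |
| $Z\oplus_pZ'$ | mixture of the two laws with weights $p$ and $1-p$ |
| $d_0$ | $D(\mathbf 1_A)$ for an event with $P(A)=1/2$ |

## A.2 Proofs

### A.2.1 Preliminary Lemmas

**Lemma 6 (Theorem 7 of Hazan et al., 2007).** *Let $\ell_1,\ell_2,\dots$ be losses on a convex body in $\mathbb R^K$ such that each $e^{-\alpha\ell_t}$ is concave. A deterministic online algorithm, which does not know $T$, has regret at most $\alpha^{-1}K(1+\ln(T+1))$ against every fixed point of the body.*

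The following properties of deviation measures are standard. We include proofs to show that our assumptions suffice.

**Lemma 7 (Properties of Deviation Measures).**

*(a) For a fixed number of atoms, $D$ is Lipschitz in their values and jointly continuous in their values and probabilities.*

*(b) $D(\mathbb E[Z\mid\mathcal G])\le D(Z)$ for every finite $\sigma$-field $\mathcal G$.*

*(c) $D(Z)\ge d_0\,\mathbb E|Z-\mathbb EZ|$.*

*(d) If $z\in\mathbb R_+^T$ is nonzero and $M>0$, then $\rho_D(z\wedge M)\ge\rho_D(z)$.*

*Proof.* (a) Subadditivity gives $|D(Z)-D(Z')|\le\max_\pm D(\pm(Z-Z'))$ and $D(\sum_ia_i\mathbf 1_{A_i})\le\sum_i|a_i|\max_\pm D(\pm\mathbf 1_{A_i})$. Splitting an event into a bounded number of small events shows that $D(\pm\mathbf 1_A)$ is uniformly bounded. This proves the Lipschitz property. Two laws with the same values and nearby probabilities can be coupled to differ only on a small event, so Assumption 3 gives continuity.

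(b) If all probabilities are rational, we may work on finitely many equally likely points. The conditional expectation is then an average of rearrangements of $Z$, and the claim follows from convexity and law invariance. The general case follows from (a).

(c) Let $b$ be a median of $Z$. Choose $A$ with $P(A)=1/2$ such that $Z\ge b$ on $A$ and $Z\le b$ off $A$. Then
$$\mathbb E[Z\mid A]-\mathbb E[Z\mid A^c]=2\,\mathbb E|Z-b|\ge\mathbb E|Z-\mathbb EZ|.$$
Apply (b) with $\mathcal G=\sigma(A)$.

(d) Sort $z$ in decreasing order. Along its positive entries, $\min(z_t,M)/z_t$ is nondecreasing. Hence, after both sequences are normalized to have mean one, each partial sum of $z\wedge M$ is at most that of $z$. The first sequence is therefore a convex combination of permutations of the second (Marshall et al., 2011, Chapter 2), and its deviation is no larger. ∎

### A.2.2 Proofs of Lemmas 1, 2 and 3

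*Proof of Lemma 1.* If $\bar z\le0$, both sides of the identity vanish. Otherwise the maximizer is $c=\bar z/(\bar z^2+\mathrm{sd}(z)^2)$, and the maximum is $T\bar z^2/(\bar z^2+\mathrm{sd}(z)^2)=Tf(\mathrm{SR}(z))$.

If $z$ is regular, the denominator lies in $[\bar z^2,1]$, so $c\in[\gamma,G]$. Also $s=\mathrm{SR}(z)\in[\gamma,G]$. If $s'=\mathrm{SR}(r)<s$, then
$$\frac BT\ge f(s)-f(s')=\frac{(s-s')(s+s')}{(1+s^2)(1+s'^2)}\ge\frac{(s-s')\,s}{(1+s^2)^2}\ge\frac{s-s'}{4G^3}.\qquad∎$$

*Proof of Lemma 2.* Apply Lemma 6 on $\{v\ge0:\sum_kv(k)\le G\}$ with
$$\ell_t(v)=(1-\langle v,x_t\rangle)^2=1-u(\langle v,x_t\rangle).$$
Since $|1-\langle v,x_t\rangle|\le2G$, we may take $\alpha=1/(8G^2)$. Play $w_t=v_t/G$. Let $c\le G$ attain $\Psi(z)$. Comparison with the point $cw$ gives
$$\Psi(r)\ge\sum_tu(Gr_t)\ge\Psi(z)-8G^2K(1+\ln(T+1)).$$
Lemma 1 completes the proof. ∎

*Proof of Lemma 3.* The formulas for $S'$ and $V'$ follow from $V/S^2=1/\psi$. They give $S'^2/V'=(\psi+y)^2/(\psi+y^2)$. Now substitute $\psi+y=(\psi+y^2)+\beta(y)$ and use $y^2+2\beta(y)=u(y)$. ∎

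### A.2.3 Proof of Theorem 1

Fix a round, and use primes for quantities after the update. Let $\psi=S^2/V$. We treat cash as expert $0$, with $\psi_0\equiv n_1$, return $y_0=0$, and the convention $n_0/V_0=0$. For $k\ge1$ let $y_k=c_kx_t(k)$. Define
$$y=\sum_{k=0}^K\pi_ky_k,\qquad \delta_k=y_k-y,\qquad R_k=\psi_k-\psi,\qquad\varepsilon_k=\frac{n_0}{V_k}-\frac{n_0}{V_k'}.$$
Then $|y_k|,|y|\le G$ and $\langle v_t,x_t\rangle=yV/S$. For each $k$, the numbers $\varepsilon_k$ are nonnegative and sum to at most $1$ over all rounds.

We prove by induction that $S>0$ and $\psi\ge n_0$. Both hold initially. Assume that they hold up to the current round.

**Step 1: The expert's gain.** Let $b_k=\psi_k'-\psi_k-u(y_k)$, so that $b_0=0$. Fix $k\ge1$, and write $x=x_t(k)$ and $\Lambda=c_k^2V_k'$. The point $c_k$ maximizes $2cS_k-c^2V_k$ on $[\gamma,G]$. Hence, for $c$ in this interval,
$$2cS_k-c^2V_k+u(cx)\le\psi_k+u(y_k)+2x(1-y_k)(c-c_k)-V_k'(c-c_k)^2.$$
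Maximizing over $c$ gives
$$b_k\le\frac{x^2(1-y_k)^2}{V_k'}=\frac{\beta(y_k)^2}{\Lambda}.\tag{2}$$

Suppose that $b_k>0$, which forces $c_k'\ne c_k$. We claim that $S_k-c_kV_k\le2G$. If $S_k/V_k\le G$, the left side is nonpositive. Otherwise $c_k=G>c_k'$, so $S_k+x<G(V_k+x^2)$, and the claim follows. Consequently
$$\psi_k=c_k^2V_k+2c_k(S_k-c_kV_k)\le\Lambda+4G^2.\tag{3}$$

**Step 2: Cancellation of the gains.** Let $b=\beta(y)^2/(\psi+y^2)$ be the learner's gain. We show that for all $k\ge0$,
$$b_k-b\le\tfrac12\delta_k^2+\varepsilon_k\,(23G^2+R_k^-).\tag{4}$$
This is immediate if $b_k\le0$. Otherwise, (3) gives $\psi+y^2\le\Lambda+E$ with $E=5G^2+R_k^-$. Using (2) and $a^2-a'^2\le2|a||a-a'|$,
$$b_k-b\le\frac{\beta(y_k)^2}{\Lambda}-\frac{\beta(y)^2}{\Lambda+E}\le\frac{E\,\beta(y_k)^2}{\Lambda^2}+\frac{2|\beta(y_k)|\,|\beta(y_k)-\beta(y)|}{\Lambda}.$$
Since $|\beta(y_k)-\beta(y)|\le3G|\delta_k|$, the last term is at most $\frac12\delta_k^2+18G^2\beta(y_k)^2/\Lambda^2$. Finally,
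$$\frac{\beta(y_k)^2}{\Lambda^2}=\frac{x^2(1-y_k)^2}{c_k^2V_k'^2}\le\frac{4G^4x^2}{V_kV_k'}=\varepsilon_k.$$
This proves (4). By Lemma 3 and the identity $u(y_k)-u(y)=2(1-y)\delta_k-\delta_k^2$,
$$R_k'\le R_k+\varepsilon_kR_k^-+2(1-y)\delta_k-\tfrac12\delta_k^2+23G^2\varepsilon_k.\tag{5}$$

**Step 3: The potential.** Let $\Phi_k=\exp(\eta R_k+n_0/V_k)$, so that $\pi_k\propto\Phi_k$. Let $\xi_k=2\eta(1-y)\delta_k$. We use three bounds.

- We have $|\xi_k|\le1/4$ and $\xi_k^2\le\eta\delta_k^2/2$. The inequality $e^{\xi-\xi^2}\le1+\xi$ for $\xi\ge-1/2$ (Cesa-Bianchi et al., 2007, Lemma 1) gives $\exp(\xi_k-\eta\delta_k^2/2)\le1+\xi_k$.
- We have $\exp(\eta(R_k+\varepsilon_kR_k^-))\le e^{\eta R_k}+\varepsilon_k$. For $R_k\ge0$ this is trivial. For $R_k<0$, convexity bounds the left side by $(1-\varepsilon_k)e^{\eta R_k}+\varepsilon_k$.
- Since $23G^2\eta<1$, we have $23G^2\eta\varepsilon_k+n_0/V_k'\le n_0/V_k\le1$.

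Substituting these into (5) gives
$$\Phi_k'\le e^{n_0/V_k}\big(e^{\eta R_k}+\varepsilon_k\big)(1+\xi_k)\le\Phi_k(1+\xi_k)+4\varepsilon_k.$$
The definition of $y$ implies $\sum_k\Phi_k\xi_k=0$. Initially $\sum_k\Phi_k\le1+eK$, and the total increase over all rounds so far is at most $4K$. Therefore $\sum_k\Phi_k'\le8K$, and
$$R_k'\le\eta^{-1}\ln(8K)\qquad\text{for all }k\ge0.\tag{6}$$
For $k=0$, this says that $\psi'\ge n_0$. Also $S'=S(1+y/\psi)>0$, because $\psi\ge n_0>G$. The induction is complete.

**Step 4: Conclusion.** The ratio $V/S$ starts at $1$. In each round it is multiplied by $(1+y^2/\psi)/(1+y/\psi)\le5/3$. Hence $\sum_kv_t(k)\le2^TG$, and the weights are feasible.

At the end, $u\le1$ and the scale invariance of $\Psi$ give
$$\psi=\max_{c\ge0}\Big[n_1u(c)+\sum_tu(c\langle v_t,x_t\rangle)\Big]\le n_1+\Psi(r).$$
For a regular expert, evaluating at the maximizer from Lemma 1 gives $\psi_k\ge\Psi(x^k)-n_0G^2$. By (6),
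$$\Psi(x^k)-\Psi(r)\le n_0G^2+n_1+\eta^{-1}\ln(8K)\le64G^2\ln(8K)+8G^6.$$
The theorem follows from Lemma 1. ∎

### A.2.4 Proof of Theorem 2

Let $N=\lfloor T/2\rfloor$ and $n=\min\{\lfloor\log_2K\rfloor,N\}$. Assign each expert a vector $s^k\in\{\pm1\}^n$ so that every such vector is used. Draw independent uniform signs $\sigma_1,\dots,\sigma_n$. Set $x_t(k)=\sigma_ts_t^k$ for $t\le n$, $x_t(k)=1$ for $n<t\le N$, and $x_t(k)=0$ afterwards.

The expert with $s^k=\sigma$ has $N$ returns equal to one and the rest equal to zero. It is $\frac13$-regular and has score $N$.

Let $L$ count the rounds $t\le n$ with $r_t\le0$. By the symmetry of $\sigma_t$, $\mathbb EL\ge n/2$. Since $u\le1$ everywhere and $u(y)\le0$ for $y\le0$, we have $\Psi(r)\le N-L$. The function $f$ in Lemma 1 is increasing and $1$-Lipschitz, so the regret is at least $L/T$. Averaging over $\sigma$ proves the bound. ∎

### A.2.5 Proof of Lemma 4

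Realize $U,U',Y$ on a finite space $\Omega$ with at least three points, all of positive probability. Let $H$ be the space of centered functions on $\Omega$. The set
$$\mathcal B=\{W\in H:D(W)<D(U')+1\}$$
is open and bounded. Choose $C$ to bound $\|Y\|_\infty$, $\|W\|_\infty$, $D(W)$ and $D(W\oplus_pY)$ for all $W\in\mathcal B$.

Write $g(W)=g_m(W,Y)$. By Lemma 7(a), $g$ is Lipschitz. Taking $\theta=p$ in (1) gives $g\le C$ on $\mathcal B$. The mixture in (1) has mean absolute deviation at least $2m|\theta-p|$. By Lemma 7(c), every minimizer therefore satisfies
$$|\theta-p|\le\frac{C}{2d_0m}.\tag{7}$$
In particular, the relative scale $c=\frac{p(1-\theta)}{\theta(1-p)}$ of the two components tends to $1$ uniformly on $\mathcal B$. Fix any $m$ so large that $m+W$ and $c(m+Y)$ always take values in $[m/2,2m]$, and
$$\frac{2C/d_0+2C}{m}\le\frac p8.\tag{8}$$

**Claim.** *If $D$ and $g$ are differentiable at $W\in\mathcal B$, then no direction $\Delta\in H$ satisfies $\nabla D(W)\cdot\Delta>0>\nabla g(W)\cdot\Delta$.*

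Steps 1–4 prove the claim by contradiction. Step 5 deduces the lemma.

**Step 1: Two scenarios.** Suppose that such a $\Delta$ exists. We have $W\ne0$, because $D$ is not differentiable at $0$. Write $W_\tau=W+\tau\Delta$ for $\tau\in[-1,1]$. After shrinking $\Delta$, every $W_\tau$ lies in $\mathcal B\setminus\{0\}$, and differentiability gives
$$g(W_\tau)>g(W_1)\ \text{ for }\tau\le\tfrac12,\qquad D(W_\tau)>D(W_{-1})\ \text{ for }\tau\ge-1+\tfrac p4.\tag{9}$$

Draw $\omega_1,\dots,\omega_T$ independently from $\Omega$. Phase 1 consists of the first $\lfloor pT\rfloor$ rounds, and phase 2 of the rest. In phase 1, the two experts return $m+W_{-1}(\omega_t)$ and $m+W_1(\omega_t)$.

- In scenario A, they continue in the same way in phase 2.
- In scenario B, both return $c(m+Y(\omega_t))$ in phase 2, where $c$ is an optimal relative scale for $g(W_1)$.

Dividing all returns by $2m$ places them in $[0,1]$ and changes no ratio, so we suppress this factor.

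By the law of large numbers and Lemma 7(a), the first expert's ratio in A converges in probability to $m/D(W_{-1})$. The second expert's ratio in B converges to $m/g(W_1)$. Both limiting laws are nonconstant, so for some fixed $\gamma>0$ these experts are $\gamma$-regular with probability tending to one. By learnability, there are learners along a subsequence of horizons such that, with probability tending to one,
$$\frac{m}{\rho_D(r)}\le D(W_{-1})+o(1)\ \text{ in A},\qquad\frac{m}{\rho_D(r)}\le g(W_1)+o(1)\ \text{ in B}.\tag{10}$$

We run both scenarios with the same $\omega_t$ and the same internal randomness, so that they agree in phase 1. Describe the learner's weights by their sum $a_t\ge0$ and a tilt $\tau_t\in[-1,1]$, with $\tau_t=0$ if $a_t=0$. Its return is $a_t(m+W_{\tau_t}(\omega_t))$, except in phase 2 of B, where it is $a_tc(m+Y(\omega_t))$. We assume no upper bound on $a_t$.

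**Step 2: Concentration at every scale.** With probability tending to one, the following holds for both scenarios, both phases $J$, all $\omega\in\Omega$, both choices $\phi_t=1$ and $\phi_t=\tau_t$, and all $M\in2^{\mathbb Z}$:
$$\Big|\sum_{t\in J}a_t\mathbf 1\{a_t\le M\}\,\phi_t\,\big(\mathbf 1\{\omega_t=\omega\}-P(\omega)\big)\Big|\le2MT^{2/3}.\tag{11}$$
To see this, list the intervals $(2^{j-1},2^j]$ in the order in which $a_t$ first visits them. There are at most $T$. Consider the terms $a_t\phi_t(\mathbf 1\{\omega_t=\omega\}-P(\omega))$ for the rounds of $J$ in which $a_t$ lies in the $i$-th interval, divided by that interval's right endpoint. They are martingale differences bounded by $1$. By Azuma's inequality, their sum exceeds $T^{2/3}$ in absolute value with probability at most $2\exp(-T^{1/3}/2)$. A union bound over $i$ and the inequality $\sum_{2^j\le M}2^j\le2M$ give (11).

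For each large horizon in the subsequence, fix an outcome on which (10) and (11) hold and the frequency of each $\omega$ in each phase is $P(\omega)+o(1)$. The rest of the argument is deterministic, and we pass to further subsequences as needed. Let $\hat\tau$ be the limit of the unweighted average of $\tau_t$ over phase 1. It is the same in both scenarios.

**Step 3: Reduction to constant weights.** Fix one scenario, and rescale all stakes so that $\bar r=m$. Then (11) holds for $M$ in a rescaled geometric grid of ratio two. Since the experts' returns are at least $m/2$, we have $\sum_ta_t\le2T$.

By (10), $D(r)\le2C$ for large $T$. Lemma 7(c) then gives $\sum_t|r_t-m|\le2CT/d_0$. In phase 1 we also have $|r_t-ma_t|\le Ca_t$. With (8), these bounds give
$$\sum_{t\le pT}|a_t-1|\le pT/8.\tag{12}$$

Summing over the grid, $\sum_MM\,\#\{t:a_t>M\}\le2\sum_ta_t\le4T$. Hence some grid point $M\in[1,T^{1/4}]$ satisfies
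$$M\,\#\{t:a_t>M\}=O(T/\log T).\tag{13}$$
Truncate $r$ at $2mM$. Then replace each entry by its average over the rounds with the same phase and the same $\omega_t$. By Lemma 7(d) and (b), neither operation decreases $\rho_D$.

Let $\tilde a_t=a_t\mathbf 1\{a_t\le M\}$. Let the averages of $\tilde a_t$ and $\tilde a_t\tau_t$ over phase $j$ converge to $\alpha_j$ and $\alpha_j\bar\tau_j$, where $\bar\tau_j\in[-1,1]$. Truncation does not alter rounds with $a_t\le M$. By (13), the other rounds contribute $o(T)$ in total after truncation. The error in (11) is also $o(T)$. The averaged sequence therefore converges, in its values and probabilities, to
$$Z=\alpha_1(m+W_{\bar\tau_1})\oplus_p\begin{cases}\alpha_2(m+W_{\bar\tau_2})&\text{in A},\\ \alpha_2\,c\,(m+Y)&\text{in B}.\end{cases}$$

Only $o(T)$ stakes differ from $\tilde a_t$, so (12) holds for $\tilde a_t$ up to an $o(T)$ term. It follows that $|\alpha_1-1|\le1/8$ and $|\alpha_1\bar\tau_1-\hat\tau|\le1/8$. Thus
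$$|\bar\tau_1-\hat\tau|\le1/4.\tag{14}$$
Truncation cannot increase the mean, so $0<\mathbb EZ\le m$. The share of the mean earned in phase 1 is therefore $\theta=p\alpha_1m/\mathbb EZ\ge p/2$. By Lemma 7(a), the bounds in (10) hold for $mD(Z)/\mathbb EZ$ without the $o(1)$ terms.

**Step 4: The contradiction.** In B, the variable $mZ/\mathbb EZ$ is one of the mixtures in (1). Hence
$$g(W_{\bar\tau_1})\le mD(Z)/\mathbb EZ\le g(W_1).$$
By (9), $\bar\tau_1>1/2$. By (14), $\hat\tau>1/4$.

In A, conditioning $Z$ on $\omega$ and applying Lemma 7(b) gives
$$D\big(W_{\theta\bar\tau_1+(1-\theta)\bar\tau_2}\big)\le mD(Z)/\mathbb EZ\le D(W_{-1}).$$
By (9) and $\bar\tau_2\ge-1$, we get $\theta(\bar\tau_1+1)<p/4$, so $\bar\tau_1<-1/2$. By (14), $\hat\tau<-1/4$. This contradiction proves the claim.

**Step 5: From gradients to orderings.** By Rademacher's theorem, $D$ and $g$ are differentiable almost everywhere. At such points $\nabla D(W)\cdot W=D(W)>0$. The claim therefore implies $\nabla g(W)=\lambda(W)\nabla D(W)$ for some $\lambda(W)\ge0$.

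Define $h(W,s)=g(sW/D(W))$ for $W\ne0$ and $0<s<D(U')+1$. This function is locally Lipschitz. By Fubini's theorem in polar coordinates, $D$ and $g$ are differentiable at $sW/D(W)$ for almost every $(W,s)$. Since $D(sW/D(W))=s$, the chain rule gives $\nabla_Wh=0$ and $\partial_sh\ge0$ almost everywhere.

The set $H\setminus\{0\}$ is connected because $\dim H\ge2$. Hence $h$ is a nondecreasing function of $s$ alone. This gives $g(U)\le g(U')$, with the case $U=0$ following by continuity. ∎

### A.2.6 Proof of Lemma 5

All minima over shifts below are attained, by Lemma 7(a) and (c).

**Step 1: The limit $m\to\infty$.** Substitute $\theta=p-p(1-p)e/m$ in (1). After subtracting a constant, the mixture becomes
$$\Big(1-\frac{(1-p)e}{m}\Big)U\ \oplus_p\ \Big(e+\Big(1+\frac{pe}{m}\Big)Y\Big).$$
By (7), the minimizing $e$ stays bounded. Therefore
$$g_m(U,Y)\longrightarrow\min_eD\big(U\oplus_p(Y+e)\big).\tag{15}$$
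By Lemma 4, this limit depends on $U$ only through $D(U)$, and it is nondecreasing in $D(U)$. Exchanging the two components gives the same statement for $Y$. The limit is unchanged by shifts of $U$ or $Y$. So for all simple $U$ and $Y$,
$$\min_eD\big(U\oplus_p(Y+e)\big)=\Gamma_p\big(D(U),D(Y)\big),\tag{16}$$
where $\Gamma_p$ is nondecreasing in each argument.

**Step 2: Mixing with a constant.** By (16) and homogeneity, $\min_eD(U\oplus_pe)=\varphi(p)D(U)$ for some $\varphi(p)>0$. Consider
$$\min_{e,e'}D\big((U\oplus_pe)\oplus_{p'}e'\big).$$
Minimizing over $e'$ and then $e$ gives $\varphi(p')\varphi(p)D(U)$. By Lemma 7(b), replacing the two constants by their weighted average does not increase $D$. So the same minimum equals $\varphi(pp')D(U)$, and $\varphi$ is multiplicative.

Lemma 7(a) gives $\varphi(p)^n=\varphi(p^n)\to0$, so $\varphi<1$ on $(0,1)$. Thus $\varphi$ is increasing and multiplicative, which means that $\varphi(p)=p^{1/q}$ for some $q\in(0,\infty)$. Set $Q=D^q$.

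**Step 3: Additivity under the best shift.** Given $U$ and $Y$, choose $W$ with $Q(W)>\max\{Q(U),Q(Y)\}$. Let $s=Q(U)/Q(W)$ and $s'=Q(Y)/Q(W)$, and consider
$$\min_{e,e_1,e_2}D\Big((W\oplus_se_1)\oplus_p\big((W\oplus_{s'}e_2)+e\big)\Big).$$
By (16), Step 2 and the monotonicity of $\Gamma_p$, this equals $\Gamma_p(D(U),D(Y))$.

It also equals $\min_{e_1}D(W\oplus_{s''}e_1)$, where $s''=ps+(1-p)s'$. For one inequality, take $e=0$ and $e_1=e_2$. For the other, apply Lemma 7(b), merging corresponding atoms of the two copies of $W$ and merging the two constants. By Step 2,
$$\Gamma_p(D(U),D(Y))^q=s''Q(W)=pQ(U)+(1-p)Q(Y).$$

Extend $Q$ to finitely supported positive measures on $\mathbb R$ by $Q(\mu)=\mu(\mathbb R)\,Q(\mu/\mu(\mathbb R))$. Write $\nu^e$ for $\nu$ shifted by $e$, and $\delta_x$ for a unit mass at $x$. We have shown that
$$\min_eQ(\mu+\nu^e)=Q(\mu)+Q(\nu).\tag{17}$$
In particular, $Q$ is superadditive, and adding mass never decreases it.

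**Step 4: An additive functional.** Define
$$N(\mu)=\lim_{L\to\infty}Q(\mu+L\delta_0)\in[0,\infty].$$
The limit is increasing. The functional $N$ is superadditive and satisfies $N(s\mu)=sN(\mu)$ for $s>0$. We show that it is also subadditive.

Suppose that $N(\mu)$ and $N(\nu)$ are finite. By (17), for each $L$ there is a shift $e_L$ with
$$Q(\mu+L\delta_0+\nu^{e_L}+L\delta_{e_L})\le N(\mu)+N(\nu).$$
The left side is at least $Q(L\delta_0+L\delta_{e_L})=L|e_L|^qQ(\delta_0+\delta_1)$, so $e_L\to0$. It is also at least $Q(\mu+\nu^{e_L}+\ell\delta_0)$ whenever $L\ge\ell$. Letting $L\to\infty$ and then $\ell\to\infty$ gives $N(\mu+\nu)\le N(\mu)+N(\nu)$.

Hence $N(\mu)=\int F\,d\mu$ with $F(x)=N(\delta_x)$. By homogeneity, $F$ has the form stated in the lemma, with $F(0)=0$ and $\kappa_\pm=N(\delta_{\pm1})\in(0,\infty]$.

**Step 5: Recovering $Q$.** For every $e$, we have $Q(\mu)=Q(\mu^{-e})\le N(\mu^{-e})$. The sets $\{e:Q(\mu+L\delta_e)=Q(\mu)\}$ are nonempty by (17), compact, and decreasing in $L$. Any point in their intersection satisfies $N(\mu^{-e})=Q(\mu)$. Therefore
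$$Q(\mu)=\min_e\int F(x-e)\,\mu(dx).$$
If $\kappa_+=\infty$, the minimizer for $\mu=\delta_0+s\delta_1$ must satisfy $e\ge1$. Then $Q(\mu)\ge\kappa_-$ for all $s>0$, which contradicts Lemma 7(a) as $s\to0$. So $\kappa_+<\infty$, and the mirror argument gives $\kappa_-<\infty$. ∎

### A.2.7 Proof of Theorem 3

If $D$ is a positive multiple of $\mathrm{sd}$, learnability follows from Theorem 1 after adjusting $\gamma$. Conversely, suppose that $\rho_D$ is learnable, possibly with unbounded weights. The proof of Lemma 4 allows such weights, so Lemmas 4 and 5 apply.

For a centered nonconstant $U$, let $e(U)$ be the largest minimizer of $e\mapsto\mathbb EF(U-e)$.

**Step 1: $e(U)$ depends only on $D(U)$.** Take $p=1/2$ and $Y=0$, and let $h_U(e)=D(U\oplus_{1/2}e)$. By Lemma 5,
$$h_U(e)^q=\tfrac12\min_{e'}\big[\mathbb EF(U-e')+F(e-e')\big].$$
Thus $h_U$ has minimum $h_*=2^{-1/q}D(U)$, and its largest minimizer is $e(U)$.

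For $\theta\in(0,1)$, the mixture in (1) is a multiple of $(m+U)\oplus_{1/2}(m+e)$ for some $e>-m$. Hence, for large $m$,
$$\frac1{g_m(U,0)}=\max_{e>-m}\frac{1+e/(2m)}{h_U(e)}.$$
The maximizers $e_m$ are bounded by (7), and $h_U(e_m)\to h_*$ by (15). So $\limsup_me_m\le e(U)$. Evaluating at $e(U)$ for a lower bound, and using $h_U(e_m)\ge h_*$ for an upper bound, we obtain
$$\frac1{g_m(U,0)}=\frac1{h_*}\Big(1+\frac{e(U)}{2m}+o\Big(\frac1m\Big)\Big).$$
If $D(U)=D(U')$, Lemma 4 gives $g_m(U,0)=g_m(U',0)$ for large $m$, and hence $e(U)=e(U')$. By homogeneity, there is a constant $\lambda$ such that $e(U)=\lambda D(U)$ for every centered nonconstant $U$.

**Step 2: The constant is zero.** Let $\sigma$ be a uniform sign. Put $U_s=\sigma\oplus_s0$, $e_s=e(U_s)$ and $\chi(e)=\mathbb EF(\sigma-e)$. The function $\chi$ is continuous and has a positive infimum. Comparing $e_s$ with $0$ gives
$$(1-s)F(-e_s)\le s\big(\chi(0)-\chi(e_s)\big).$$
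As $s\to0$, this first shows that $e_s\to0$, and then that $|e_s|^q=o(s)$. On the other hand, $D(U_s)^q\ge s\inf\chi$. Therefore $\lambda=0$.

**Step 3: The loss is quadratic.** We now know that $e=0$ minimizes $\mathbb EF(U-e)$ for every centered $U$. Let $U$ equal $1-s$ with probability $s$, and $-s$ otherwise. The first-order condition at $e=0$ is
$$\kappa_+\,s(1-s)^{q-1}=\kappa_-\,(1-s)s^{q-1}.$$
So $(s/(1-s))^{q-2}=\kappa_+/\kappa_-$ for all $s\in(0,1)$. This forces $q=2$ and $\kappa_+=\kappa_-$. By Lemma 5, $D(Z)^2=\kappa_+\mathrm{Var}(Z)$. ∎
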